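\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{Choquet Rationalizability with Independent Conjectures\\ and Ambiguity Attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite games in which Choquet expected utility maximizers regard their opponents as independent. We first prove that a convex capacity has a convex product with every convex capacity on a finite set if and only if it is a belief function. The same holds for concave capacities and plausibility functions. Here a product need only be multiplicative on rectangles. We then call a conjecture independent if both it and its conjugate are multiplicative. Under ambiguity aversion or ambiguity love, an independent conjecture about a payoff-irrelevant outsider can eliminate rationalizable actions. The actions that survive every outsider are exactly those rationalizable by independent mixed actions in an extended game, whose actions are sets of actions. Finally, under independence and a known attitude, one best response in a three-player game can identify any given nondegenerate convex or concave capacity. So the known reductions of ambiguity aversion to belief functions, and of ambiguity love to probabilities, both fail under independence.
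\end{abstract}

\section{Introduction}

We ask what Choquet rationalizability predicts when each player regards her opponents as independent and is either ambiguity averse or ambiguity loving. The answer rests on a theorem about capacities. An ambiguity averse conjecture can be combined independently with every other ambiguity averse conjecture, while preserving aversion, if and only if it is a belief function (Theorem~\ref{main}). For ambiguity love, plausibility functions take the place of belief functions. No rule for forming products is assumed. For every other capacity with one of these attitudes, we construct a partner with the same attitude such that \emph{no} product of the two retains it.

Dominiak and Schipper (2019) characterize Choquet rationalizability by iterated dominance in an extended game, in which players choose sets of actions. They treat that game as a computational aid. They also raise the question of what independence of conjectures should mean under ambiguity, and set it aside by admitting correlation. With correlation, the finer structure of an attitude has no effect on the solution. Every Choquet best response is a best response to a belief function (Ghirardato and Le Breton, 2000), and ambiguity love yields the same solution as probabilities (Dominiak and Schipper, 2019, Proposition~5).

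We restore the independence assumption of Bernheim (1984) and Pearce (1984), imposing it on both buying and selling prices of bets. Both reductions then fail, and each order of monotonicity yields a different solution concept (Theorem~\ref{ident} and Corollary~\ref{strict}). Theorem~\ref{main} selects among these concepts. Suppose that a player also holds a conjecture about someone who does not affect her payoff and whom she regards as independent of her opponents. With probabilities this is no restriction. With an ambiguity attitude it is one, and the actions that survive all such outsiders are exactly the rationalizable actions of the extended game (Theorem~\ref{extended}). This gives the extended game a foundation in terms of conjectures.

Products of capacities have been studied for a long time. Hendon, Jacobsen, Sloth, and Tran{\ae}s (1996) analyze the M\"obius product of belief functions. Ghirardato (1997) shows that it is the only product that is a belief function and has his Fubini property. Denneberg (1999) proposes an extension to other capacities. Our question is instead whether any product preserves a given attitude.

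The closest results come from combinatorics, where concave capacities are called polymatroids (up to scale) and plausibility functions are called coverage functions. Las Vergnas (1981) shows that the V\'amos matroid and the three-point line have no matroid tensor product. B\'erczi et al.\ (2024, Corollaries~3.17 and~3.19) extend this to submodular products. They also prove that a coverage function has a product with every polymatroid, which is the easy direction of Theorem~\ref{main}. B\'erczi et al.\ (2025) and Padr\'o (2025) show that a product with the three-point line yields a ``common information'' extension of the other factor. We use these ideas. The additional step is to make the extension inherit a product with a prescribed matroid, which allows an induction over all orders of monotonicity. Ambiguity aversion needs a further argument, because conjugation does not preserve rectangles. As far as we know, the converse direction of Theorem~\ref{main} has not appeared for either attitude.

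All proofs are in the appendix.

\section{Decision Theoretic Set-Up}

A \emph{capacity} on a measurable space $\langle\Omega,\Sigma\rangle$ is a monotone function $\nu:\Sigma\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. Finite sets carry their power sets. Payoffs are measured in utility. If $f=c+\sum_l c_l1_{K_l}$ with nested events $K_l$ and $c_l\ge0$, its Choquet integral is $c+\sum_l c_l\nu(K_l)$. The \emph{conjugate} of $\nu$ is $\bar\nu(E)=1-\nu(\Omega\setminus E)$. Thus $\nu(E)$ is the buying price and $\bar\nu(E)$ the selling price of a unit bet on $E$.

A capacity is \emph{convex} if $\nu(E)+\nu(F)\le\nu(E\cup F)+\nu(E\cap F)$ for all events, and \emph{concave} if the reverse inequality holds. These properties represent ambiguity aversion and ambiguity love (Schmeidler, 1989; Dominiak and Schipper, 2019, Proposition~4). We call them the attitudes $conv$ and $conc$. Conjugation exchanges them.

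\begin{defin}[Belief]
A capacity $\nu$ \emph{believes} an event $R$ if $\nu(E)=\nu(E\cap R)$ for all events $E$.
\end{defin}

This is equivalent to the notion in Dominiak and Schipper (2019, Proposition~1). If $\nu$ believes $R$, then so does $\bar\nu$, and both believe every larger event.

\begin{defin}[Belief and Plausibility Functions]
On a finite set, the \emph{masses} $m_\nu(S)$ of $\nu$ are defined by $\nu(E)=\sum_{S\subseteq E}m_\nu(S)$. The capacity is a \emph{belief function} if all masses are nonnegative. Equivalently, $\nu(E)=\Pr(\bS\subseteq E)$ for a random nonempty set $\bS$. On a general measurable space, $\nu$ is a belief function if its restriction to every finite subalgebra is one. A \emph{plausibility function} is the conjugate of a belief function.
\end{defin}

On a finite set, the Choquet integral of $f$ is $\mathbb E[\min_{\bS}f]$ under the belief function generated by $\bS$. It is $\mathbb E[\max_{\bS}f]$ under the conjugate plausibility function.

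The intermediate classes are due to Choquet (1954). For a set function $\rho$ and $k\ge1$, let
\[
\nabla_\rho(E_1,\dots,E_k\mid U)=-\sum_{K\subseteq\{1,\dots,k\}}(-1)^{|K|}\rho\Big(U\cup\bigcup_{l\in K}E_l\Big).
\]
These differences satisfy
\begin{equation}\label{rec}
\nabla_\rho(E_1,\dots,E_{k+1}\mid U)=\nabla_\rho(E_1,\dots,E_k\mid U)-\nabla_\rho(E_1,\dots,E_k\mid U\cup E_{k+1}).
\end{equation}
We call $\rho$ \emph{$k$-alternating} if all its differences of order $k$ are nonnegative. Taking $E_k$ to be the whole space shows that it is then alternating of every lower order. A capacity is \emph{$k$-monotone} if its conjugate is $k$-alternating. Convex means $2$-monotone. On a finite set, inclusion--exclusion gives
\begin{equation}\label{mass}
\nabla_{\bar\nu}(E_1,\dots,E_k\mid U)=\sum\{m_\nu(S): S\cap U=\emptyset,\ S\cap E_l\ne\emptyset\text{ for all }l\}.
\end{equation}
Taking for the $E_l$ the singletons of $S$, and for $U$ its complement, isolates $m_\nu(S)$. So an $n$-monotone capacity on at most $n$ points is a belief function.

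\begin{ex}[Exactly $k$-Monotone]\label{kmon}
Let $k\ge2$ and $c=1/(2^{k+1}-3)$. On $k+1$ points, put mass $c$ on every nonempty proper subset and mass $-c$ on the whole set. Any sum (\ref{mass}) of order at most $k$ that includes the whole set also includes a proper subset. So this is a $k$-monotone capacity, and it is not $(k+1)$-monotone. Its values on nonempty proper subsets lie in $(0,1)$.
\end{ex}

\section{Products and Ambiguity Attitudes}

\begin{defin}[Product]
Let $\nu$ be a capacity on $\Omega$ and $\mu$ a capacity on a finite set $Y$. A capacity $\lambda$ on $\Omega\times Y$ is a \emph{product} of $\nu$ and $\mu$ if $\lambda(E\times F)=\nu(E)\mu(F)$ for all events $E$ and $F$. It is an \emph{independent product} if, in addition, $\bar\lambda$ is a product of $\bar\nu$ and $\bar\mu$.
\end{defin}

A product multiplies buying prices, and an independent product multiplies selling prices as well. Ghirardato's (1997) Fubini property implies both conditions. We write $Z^y=\{\omega:(\omega,y)\in Z\}$ for sections.

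\begin{theo}[Characterization]\label{main}
Let $\nu$ be a convex (resp., concave) capacity on a measurable space. The following are equivalent:
\begin{itemize}
\item[(i)] $\nu$ is a belief (resp., plausibility) function.
\item[(ii)] $\nu$ has a convex (resp., concave) independent product with every convex (resp., concave) capacity on a finite set.
\item[(iii)] $\nu$ has a convex (resp., concave) product with every convex (resp., concave) capacity on a finite set.
\end{itemize}
\end{theo}

In combinatorial terms, the concave case and its proof show that a polymatroid has a polymatroid tensor product with every matroid if and only if it is a coverage function.

In a game, a player may adjust her conjecture about her opponents. We therefore need partners that test many capacities at once.

\begin{theo}[Test Capacities]\label{test}
Let $n\ge3$.
\begin{itemize}
\item[(i)] There is a concave capacity $\mu$ on $8\cdot3^{n-3}$ points such that every capacity on at most $n$ points that has a concave product with $\mu$ is a plausibility function.
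\item[(ii)] For every $\varepsilon>0$ there is a convex capacity $\mu$ on a finite set such that every capacity $\nu$ on at most $n$ points that has a convex product with $\mu$ satisfies $m_\nu(S)\ge-\varepsilon$ for all $S$.
\end{itemize}
\end{theo}

The test in (i) is the normalized rank function of a matroid. For $n=3$ it is the V\'amos matroid. Attaching a three-point line to every element raises the order of the test by one. For (ii), we dualize this matroid and replace each element by many copies. On a random selection of copies, any convex product is nearly independent on average, so conjugation becomes available in the limit.

\begin{rem}
No single test works for all $n$. If $\mu$ is defined on $q$ points, the proof that (i) implies (ii) in Theorem~\ref{main} uses only subalgebras with at most $4^q$ atoms. It therefore applies to Example~\ref{kmon} with $k=4^q$, and to its conjugate.
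\end{rem}

\section{Independent Choquet Rationalizability}

Consider a finite game $\langle I,(A_i)_{i\in I},(u_i)_{i\in I}\rangle$, with $u_i:\prod_jA_j\to\mathbb R$, and attitudes $r_i\in\{conv,conc\}$. A \emph{conjecture} of player $i$ is a capacity on $A_{-i}$. An action is a \emph{Choquet best response} to $\nu$ if it maximizes $\int u_i(a_i,\cdot)\,d\nu$ over $A_i$.

\begin{defin}[Independent Conjecture]
A conjecture $\nu$ of player $i$, with marginals $\nu_j$, is \emph{independent} if for all $E_j\subseteq A_j$,
\[
\nu\Big(\prod_{j\ne i}E_j\Big)=\prod_{j\ne i}\nu_j(E_j)
\quad\text{and}\quad
\bar\nu\Big(\prod_{j\ne i}E_j\Big)=\prod_{j\ne i}\bar\nu_j(E_j).
\]
Let $C_i^{ind}$ be the set of independent conjectures with attitude $r_i$.
\end{defin}

\begin{defin}[Outsider]
An \emph{outsider} is a profile $\mu=(\mu_i)_{i\in I}$, where $\mu_i$ is a capacity with attitude $r_i$ on a finite set. Let $C_i^\mu$ be the set of $\nu\in C_i^{ind}$ for which some product of $\nu$ and $\mu_i$ has attitude $r_i$.
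\end{defin}

We interpret $\mu_i$ as player $i$'s given conjecture about someone who has no effect on payoffs. Her attitude applies to her whole conjecture, including this part. Her best responses depend only on the marginal $\nu$.

\begin{defin}[Rationalizability]
Given sets of conjectures $(C_i)_{i\in I}$, let $R_i^0=A_i$ and
\[
R_i^{k+1}=\{a_i\in A_i: a_i\text{ is a Choquet best response to some }\nu\in C_i\text{ that believes }R_{-i}^k\}.
\]
Let $R_i^\infty=\bigcap_kR_i^k$. We write $R_i^{ind,k}$ and $R_i^{\mu,k}$ for the sets obtained from $(C_i^{ind})$ and $(C_i^\mu)$.
\end{defin}

Since belief passes to larger events, these sets decrease with $k$ and increase with the sets $C_i$.

\subsection{Rationalizability in Extended Games}

\begin{defin}[Extended Game]
In the \emph{extended game}, each player $j$ chooses a nonempty set $S_j\subseteq A_j$. Player $i$ receives the minimum of $u_i$ on $\prod_jS_j$ if $r_i=conv$, and the maximum if $r_i=conc$.

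Let $R_i^{ext,0}=A_i$. An action $a_i$ belongs to $R_i^{ext,k+1}$ if $\{a_i\}$ maximizes expected payoff among singletons against some independent mixed actions of the opponents, where each $j$ mixes over nonempty subsets of $R_j^{ext,k}$. Let $R_i^{ext,\infty}=\bigcap_kR_i^{ext,k}$.
\end{defin}

With minima, this is the game of Dominiak and Schipper (2019). We keep their convention that a set remains available as long as all its elements do. We replace their dominance test by the best response test of Bernheim and Pearce.

Let $C_i^{ext}$ consist of the independent belief functions on $A_{-i}$ if $r_i=conv$, and of the independent plausibility functions if $r_i=conc$. The next lemma is a version of Ghirardato's (1997) uniqueness theorem.

\begin{lem}\label{rect}
The members of $C_i^{ext}$ are exactly the belief (resp., plausibility) functions generated by $\prod_{j\ne i}\bS_j$, where the $\bS_j\subseteq A_j$ are independent random nonempty sets. Rationalizability with the sets $(C_i^{ext})$ yields $R_i^{ext,k}$ for all $i$ and $k$.
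\end{lem}

\begin{theo}[Robustness to Outsiders]\label{extended}
For any finite game and any attitudes $r_i\in\{conv,conc\}$:
\begin{itemize}
\item[(i)] For every outsider $\mu$, $R_i^{ext,k}\subseteq R_i^{\mu,k}\subseteq R_i^{ind,k}$ for all $i$ and $k$.
\item[(ii)] There is an outsider $\mu$, depending on the game, with $R_i^{\mu,k}=R_i^{ext,k}$ for all $i$ and $k$.
\end{itemize}
In particular, $R_i^{ext,\infty}=\bigcap_\mu R_i^{\mu,\infty}$.
\end{theo}

\section{Common Belief in Choquet Rationality and Independence}

A \emph{finite capacity type space} consists of finite sets $T_i$, maps $s_i:T_i\to A_i$, and a capacity $\tau_i(t_i)$ on $T_{-i}$ for each $t_i\in T_i$. The conjecture of $t_i$ is $E\mapsto\tau_i(t_i)(s_{-i}^{-1}(E))$. Let $V_i^1$ be the set of types $t_i$ such that
\begin{itemize}
\item the conjecture of $t_i$ is independent, and $s_i(t_i)$ is a Choquet best response to it, and
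\item $\tau_i(t_i)$ has a product of attitude $r_i$ with every capacity of attitude $r_i$ on a finite set.
\end{itemize}
Let $V_i^{k+1}$ be the set of $t_i\in V_i^k$ for which $\tau_i(t_i)$ believes $V_{-i}^k$.

\begin{cor}\label{epistemic}
In every finite capacity type space, $s_i(V_i^k)\subseteq R_i^{ext,k}$ for all $i$ and $k\ge1$. In some finite capacity type space, $s_i(\bigcap_kV_i^k)=R_i^{ext,\infty}$ for all $i$.
\end{cor}

These epistemic conditions mention neither sets of actions nor probabilities over them. The mixed actions of the extended game are derived from them.

\section{Ambiguity Attitudes under Independence}

It remains to show that outsiders matter. A best response bounds a capacity from below only along the upper level sets of the chosen action. This is why belief functions suffice when correlation is allowed. Under independence, a single chain of upper level sets can carry much more information.

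\begin{theo}[Identification]\label{ident}
Let $\nu$ be a convex (resp., concave) capacity on a finite set $X$ with $|X|\ge2$. Assume it is nondegenerate: $0<\nu(E)<1$ whenever $\emptyset\ne E\ne X$. Then there is a finite three-player game with $A_2=X$, in which players 2 and 3 have constant payoffs, with the following property. Some action $a^*$ of player 1 is a Choquet best response to exactly one independent convex (resp., concave) conjecture, namely
\[
\lambda^*(Z)=\frac1{|A_3|}\sum_{y\in A_3}\nu(Z^y).
\]
\end{theo}

Player 3 has the role of the lottery in a random incentive experiment. No objective lottery is assumed, however. The choice of $a^*$ itself reveals that player 1 regards player 3 as one.

\begin{cor}\label{strict}
For every $k\ge2$ there is a three-player game with an action that is rationalizable by independent $k$-monotone conjectures but is not a Choquet best response to any independent $(k+1)$-monotone conjecture. The same holds with ``alternating'' in place of ``monotone.'' In particular, under either attitude, $R_1^{ext,\infty}$ can be a proper subset of $R_1^{ind,\infty}$.
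\end{cor}

Even the actions that survive every outsider under ambiguity love need not be rationalizable by independent probabilities.

\begin{ex}[Coarsening under Ambiguity Love]
Rowena faces two opponents who have constant payoffs and each choose $0$ or $1$. Her payoffs are
\[
\begin{array}{c|cccc}
 &00&01&10&11\\ \hline
u&0&0&0&20\\
m&4&0&0&8\\
d&5&5&5&5
\end{array}
\]
Let her be ambiguity loving. If each opponent mixes equally between $\{0\}$ and $\{0,1\}$ in the extended game, all three actions yield $5$. So $m\in R_1^{ext,\infty}$.

Now let a probability measure give $p$ to $00$ and $q$ to $11$. Optimality of $m$ requires $p\ge3q$ and $4p+8q\ge5$. Since $p+q\le1$, this forces $(p,q)=(\frac34,\frac14)$. No product measure has these values.
\end{ex}

Theorems~\ref{main} and~\ref{test} need only the product condition for their difficult direction. The results on games use both conditions in the definition of an independent conjecture. We do not know whether Corollary~\ref{strict} holds under ambiguity aversion if only buying prices are required to multiply.

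\appendix
\section{Proofs}

\subsection{Products with matroids}

A \emph{polymatroid} on a finite set $X$ is a monotone submodular function $\rho:2^X\to\mathbb R$ with $\rho(\emptyset)=0$. Write $\rho(E\mid U)=\rho(E\cup U)-\rho(U)$. This is nonincreasing in $U$. We say that $U$ \emph{spans} $E$ if it is zero.

We use standard matroid notions (Oxley, 2011). To avoid a clash of terms, we call a set $G$ \emph{free} if $\rk(G)=|G|$. For a matroid $M$ on $Y$, an \emph{$M$-product} of $\rho$ is a polymatroid $\varphi$ on $X\times Y$ with
\[
\varphi(E\times G)=\rho(E)\rk(G)\quad\text{for all }E\subseteq X,\ G\subseteq Y.
\]
The following facts are standard; compare B\'erczi et al.\ (2025, Lemmas~2.1, 4.5, and~4.6).

\begin{lem}\label{basic}
Let $\varphi$ be an $M$-product of $\rho$.
\begin{itemize}
\item[(a)] If $G$ is free and $Z\subseteq X\times G$, then $\varphi(Z)=\sum_{y\in G}\rho(Z^y)$.
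\item[(b)] $E\times G$ spans $E\times\cl(G)$.
\item[(c)] $\varphi((E\times G)\cup(U\times Y))=\rho(E\cup U)\rk(G)+\rho(U)(\rk(Y)-\rk(G))$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Subadditivity gives ``$\le$.'' Submodularity gives
\[
\varphi(X\times G)-\varphi(Z)\le\sum_{y\in G}\big[\varphi(X\times\{y\})-\varphi(Z^y\times\{y\})\big].
\]
Since $\varphi(X\times G)=\sum_{y\in G}\varphi(X\times\{y\})$, the reverse inequality follows.

(b) The two rectangles are nested and have the same value.

(c) Extend a basis $B$ of $G$ to a basis $B'$ of $Y$. By (b), the set has the same value as $((E\cup U)\times B)\cup(U\times(B'\setminus B))$. Apply (a).
\end{proof}

The V\'amos matroid $M_3$ has rank $4$, and its ground set $Y$ consists of four disjoint pairs $A,B,C,D$. Writing unions by juxtaposition, every set of at most four elements is free except $AB$, $AC$, $AD$, $BC$, and $BD$, which have rank $3$. It is connected: any two elements lie on a common circuit.

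\begin{lem}\label{vamos}
A polymatroid $\rho$ that has an $M_3$-product is $3$-alternating.
\end{lem}

\begin{proof}
Let $\varphi$ be the product and fix $E_1,E_2,E_3,U$. By Lemma~\ref{basic}(c), $\varphi(\cdot\mid U\times Y)$ is an $M_3$-product of $\rho(\cdot\mid U)$. So we may assume $U=\emptyset$. Write $\rho_1=\rho(E_1)$, $\rho_{12}=\rho(E_1\cup E_2)$, and so on. Let
\[
[P,Q,R]=\varphi\big((E_1\times P)\cup(E_2\times Q)\cup(E_3\times R)\big).
\]
This is submodular under componentwise union and intersection.

Fix $a\in A$, $b\in B$, and $c\in C$. Applying Lemma~\ref{basic}(a) and (b) with the bases $abC$, $aBc$, and $Abc$ gives
\begin{align*}
[AC,BC,C]&=\rho_1+\rho_2+2\rho_{123}, & [AC,BC,Y]&=\rho_{13}+\rho_{23}+2\rho_{123},\\
[AB,B,Y]&=\rho_{13}+\rho_3+2\rho_{123}, & [A,AB,Y]&=\rho_{23}+\rho_3+2\rho_{123},\\
[AB,AB,Y]&=\rho_3+3\rho_{123}, & [Ab,aB,\emptyset]&=[AB,AB,\emptyset]=3\rho_{12},\\
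[ab,ab,\emptyset]&=2\rho_{12}, & [a,b,\emptyset]&=\rho_1+\rho_2.
\end{align*}
Let $\delta=\rho_{13}+\rho_{23}-\rho_1-\rho_2$. Submodularity yields
\[
[A,B,C]\le[A,B,Y]+[AC,BC,C]-[AC,BC,Y]=[A,B,Y]-\delta.
\]
The same bound holds for $[A,B,D]$. Since $CD$ is a basis, $[A,B,CD]=[A,B,Y]$. Hence
\begin{equation}\label{v}
[A,B,\emptyset]\le[A,B,C]+[A,B,D]-[A,B,Y]\le[A,B,Y]-2\delta.
\end{equation}
Two more uses of submodularity give
\begin{align*}
[A,B,Y]&\le[AB,B,Y]+[A,AB,Y]-[AB,AB,Y]=\rho_{13}+\rho_{23}+\rho_3+\rho_{123},\\
[A,B,\emptyset]&\ge[Ab,aB,\emptyset]+[a,b,\emptyset]-[ab,ab,\emptyset]=\rho_{12}+\rho_1+\rho_2.
\end{align*}
Substituting into (\ref{v}) gives $\rho_1+\rho_2+\rho_3-\rho_{12}-\rho_{13}-\rho_{23}+\rho_{123}\ge0$, as required.
\end{proof}

For a matroid $M$ on $Y$, let $M^\triangle$ be obtained by parallel connection of a three-element circuit $\{y,y',y''\}$ at every $y\in Y$. Call its ground set $Y^\triangle$. The rank of $S\subseteq Y^\triangle$ is
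\[
|\{y: y'\in S\text{ or }y''\in S\}|+\rk\big((S\cap Y)\cup\{y:y',y''\in S\}\big).
\]
The restriction of $M^\triangle$ to $Y$ is $M$. Deleting one pair $\{y',y''\}$ lowers the total rank by one. If $M$ is connected and has at least two elements, then $M^\triangle$ is connected.

The next lemma adjoins an element that represents what two sets have in common. Obtaining such an element from a three-point line is the idea of B\'erczi et al.\ (2025) and Padr\'o (2025). We do it at all elements of $M$ simultaneously, so that the extension still has an $M$-product.

\begin{lem}\label{common}
Let $M$ be connected with at least two elements. Let $\rho$ be a polymatroid on $X$ with an $M^\triangle$-product, and let $P,Q\subseteq X$. Then $\rho$ extends to a polymatroid $\rho^+$ on $X^+=X\cup\{w\}$ that has an $M$-product and satisfies
\[
\rho^+(w\mid P)=\rho^+(w\mid Q)=0,\qquad \rho^+(w)=\iota:=\rho(P)+\rho(Q)-\rho(P\cup Q).
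\]
\end{lem}

\begin{proof}
Let $\varphi$ be the $M^\triangle$-product. For $y\in Y$ put $W_y=(P\times\{y'\})\cup(Q\times\{y''\})$. For $Z\subseteq X\times Y$ and $G\subseteq Y$, define
\[
\varphi^+\big(Z\cup(\{w\}\times G)\big)=\varphi\Big(Z\cup\bigcup_{y\in G}W_y\Big)-|G|\,\rho(P\cup Q).
\]

\emph{Step 1: $\varphi^+$ is a polymatroid on $X^+\times Y$.} It is submodular, agrees with $\varphi$ on subsets of $X\times Y$, and is monotone in $Z$. For monotonicity in $G$, fix $y$ and let $H=Y^\triangle\setminus\{y',y''\}$. Any two of $y,y',y''$ span the third, and $y\in H$. So Lemma~\ref{basic}(b) and (c) give
\[
\varphi\big((X\times H)\cup W_y\big)=\varphi\big((X\times H)\cup((P\cup Q)\times Y^\triangle)\big)=\varphi(X\times H)+\rho(P\cup Q).
\]
Thus adding $W_y$ to any subset of $X\times H$ raises $\varphi$ by at least $\rho(P\cup Q)$. This proves monotonicity.

\emph{Step 2: single columns.} For $E\subseteq X^+$ let $\rho_y(E)=\varphi^+(E\times\{y\})$. Since $M$ has no loops, $\rho_y$ extends $\rho$. Lemma~\ref{basic}(a) gives $\rho_y(w)=\iota$. By Lemma~\ref{basic}(b) and (a),
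\[
\varphi\big((P\times\{y\})\cup W_y\big)=\varphi\big((P\times\{y'\})\cup((P\cup Q)\times\{y''\})\big)=\rho(P)+\rho(P\cup Q).
\]
Hence $\rho_y(w\mid P)=0$, and likewise $\rho_y(w\mid Q)=0$. In particular, $\varphi^+(X^+\times G)=\varphi(X\times G)$ for all $G\subseteq Y$. The argument for Lemma~\ref{basic}(a) therefore applies to $\varphi^+$ and gives
\begin{equation}\label{sum}
\varphi^+(E\times G)=\sum_{y\in G}\rho_y(E)\quad\text{for }E\subseteq X^+\text{ and free }G\subseteq Y.
\end{equation}

\emph{Step 3: closure.} Let $G\subseteq Y$ be free and put $W=\{w\}\times\cl(G)$, with closure taken in $M$. By Step~2 and Lemma~\ref{basic}(b), both $P\times G$ and $Q\times G$ span $W$ in $\varphi^+$. Apply submodularity to $W\cup(P\times G)$ and $W\cup(Q\times G)$, whose intersection contains $W$. This yields
\[
\varphi^+(W)\le|G|\rho(P)+|G|\rho(Q)-|G|\rho(P\cup Q)=|G|\iota=\varphi^+(\{w\}\times G).
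\]
So $\{w\}\times G$ spans $W$. Together with Lemma~\ref{basic}(b), this shows that $E\times G$ spans $E\times\cl(G)$ for every $E\subseteq X^+$.

\emph{Step 4: the columns agree.} By Step~3 and (\ref{sum}), $\varphi^+(E\times G)=\sum_{y\in B}\rho_y(E)$ for every $G\subseteq Y$ and every basis $B$ of $G$. If $y$ and $z$ lie on a circuit $G$, then both $G\setminus\{y\}$ and $G\setminus\{z\}$ are bases of $G$. Hence $\rho_y=\rho_z$. By connectedness, all $\rho_y$ equal one polymatroid $\rho^+$, and $\varphi^+$ is an $M$-product of it.
\end{proof}

Define $M_{n+1}=M_n^\triangle$ for $n\ge3$. Then $M_n$ is connected and has $8\cdot3^{n-3}$ elements.

\begin{lem}\label{induction}
A polymatroid that has an $M_n$-product is $n$-alternating.
\end{lem}

\begin{proof}
The case $n=3$ is Lemma~\ref{vamos}. Suppose the claim holds for $n$, and let $\rho$ on $X$ have an $M_{n+1}$-product. Fix $P,Q\subseteq X$ and take $\rho^+$ from Lemma~\ref{common}. It is $n$-alternating, hence $3$-alternating. Since both $P$ and $Q$ span $w$, for every $U\subseteq X$ we have
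\[
\nabla_{\rho^+}(P,Q\mid U\cup\{w\})=\nabla_\rho(P,Q\mid U)-\nabla_{\rho^+}(\{w\}\mid U).
\]
The left side is nonnegative by submodularity. It is nonincreasing in $U$ by (\ref{rec}) and $3$-alternation. It vanishes at $U=\emptyset$ because $\rho^+(w)=\iota$. So it vanishes for all $U\subseteq X$. Repeated use of (\ref{rec}) now gives, for all subsets $E_3,\dots,E_{n+1},U$ of $X$,
\[
\nabla_\rho(P,Q,E_3,\dots,E_{n+1}\mid U)=\nabla_{\rho^+}(\{w\},E_3,\dots,E_{n+1}\mid U).
\]
The right side is a difference of order $n$, so it is nonnegative.
\end{proof}

\subsection{From convex products to independent products}

\begin{lem}\label{copies}
Let $M$ be a matroid of positive rank on $Y$. There are convex capacities $\mu_1,\mu_2,\dots$ on finite sets with the following property. Suppose that, along an infinite set of indices $k$, capacities $\nu_k$ on a finite set $X$ converge to $\nu$, and each $\nu_k$ has a convex product with $\mu_k$. Then $\bar\nu$ has an $M$-product.
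\end{lem}

\begin{proof}
Let $\rk^*$ be the rank function of the dual matroid, and put
\[
\eta(G)=|G|-\rk^*(G)=\rk(Y)-\rk(Y\setminus G).
\]
For $H\subseteq Y\times\mathbb Z_k$ let $\eta_k(H)=|H|-\rk^*(\operatorname{proj}_YH)$. This function is monotone, supermodular, zero on $\emptyset$, and positive on the whole set. Let $\mu_k$ be its normalization. By hypothesis there is a monotone supermodular $\lambda_k$ on $X\times(Y\times\mathbb Z_k)$ with $\lambda_k(E\times H)=\nu_k(E)\eta_k(H)$.

Choose $\sigma:Y\to\mathbb Z_k$ uniformly at random. For $Z\subseteq X\times Y$ put
\[
\hat\lambda_k(Z)=\mathbb E\,\lambda_k\big(\{(x,y,\sigma(y)):(x,y)\in Z\}\big).
\]
Then $\hat\lambda_k$ is monotone and supermodular, and $\hat\lambda_k(E\times G)=\nu_k(E)\eta(G)$. We claim that for all $E\subseteq X$ and $G\subseteq Y$,
\begin{equation}\label{cross}
0\le\hat\lambda_k\big((X\times G)\cup(E\times Y)\big)-\eta(G)-\nu_k(E)\big(\eta(Y)-\eta(G)\big)\le\frac{|Y|}{k}.
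\end{equation}
The lower bound is supermodularity for the two rectangles.

For the upper bound, choose a minimal $B\subseteq Y\setminus G$ such that $G\cup B$ spans the dual matroid. Let $K=Y\setminus(G\cup B)$. Then
\[
\eta(G\cup B)=\eta(G),\qquad |K|=\eta(Y)-\eta(G).
\]
Condition on the values of $\sigma$ on $G\cup B$. Let $G_0$ and $H_0$ be the graphs of $\sigma$ over $G$ and over $G\cup B$. For $L\subseteq K\times\mathbb Z_k$ define
\[
Z_L=(X\times G_0)\cup\big(E\times(H_0\cup L)\big),\qquad e(L)=\lambda_k(Z_L)-\eta(G)-\nu_k(E)|L|.
\]
The function $e$ is supermodular. Also $e(\emptyset)=0$, because $Z_\emptyset$ lies between $X\times G_0$ and $X\times H_0$, which both have value $\eta(G)$.

Let $H=H_0\cup L$, so that $\eta_k(H)=\eta(G)+|L|$. Supermodularity for $Z_L$ and $X\times(H\setminus G_0)$ gives
\[
\lambda_k(Z_L)\le\eta_k(H)-\eta_k(H\setminus G_0)+\nu_k(E)\eta_k(H\setminus G_0)\le|G|+\nu_k(E)\eta_k(H).
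\]
Hence $e(L)\le|Y|$ for all $L$. The graphs over $K$ of $\sigma,\sigma+1,\dots,\sigma+k-1$ are disjoint. By superadditivity, their $e$-values sum to at most $|Y|$. They have the same conditional distribution, so each has conditional expectation at most $|Y|/k$. Averaging over the values of $\sigma$ on $G\cup B$ proves (\ref{cross}).

The functions $\hat\lambda_k$ take values in $[0,\rk(Y)]$. Let $\lambda$ be a limit point, and put $\varphi(Z)=\rk(Y)-\lambda((X\times Y)\setminus Z)$. This is a polymatroid. The complement of $E\times G$ is $(X\times(Y\setminus G))\cup((X\setminus E)\times Y)$. So (\ref{cross}) yields
\[
\varphi(E\times G)=\rk(G)-\nu(X\setminus E)\rk(G)=\bar\nu(E)\rk(G).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{test} and~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{test}]
(i) Let $\mu$ be the normalized rank function of $M_n$. A concave product of $\nu$ and $\mu$ is, after scaling, an $M_n$-product of $\nu$. By Lemma~\ref{induction}, $\nu$ is $n$-alternating. By (\ref{mass}), $\bar\nu$ is a belief function.

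(ii) Take the capacities $\mu_k$ of Lemma~\ref{copies} for $M_n$. If none has the stated property, then for each $k$ some $\nu_k$ on at most $n$ points has a convex product with $\mu_k$ and a mass below $-\varepsilon$. After relabelling points and passing to a subsequence, the $\nu_k$ are defined on the same set and converge. The limit $\nu$ has a mass at most $-\varepsilon$. But by Lemmas~\ref{copies} and~\ref{induction}, $\nu$ is $n$-monotone and hence a belief function. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (ii) implies (iii). Property (iii) passes to the restriction of $\nu$ to any finite subalgebra. So (iii) implies (i) by Theorem~\ref{test}, letting $\varepsilon\to0$ in the convex case.

By conjugation, it suffices to show that (i) implies (ii) in the convex case. Given a convex $\mu$ on $Y$, take the M\"obius product
\[
\lambda(Z)=\sum_{\emptyset\ne G\subseteq Y}m_\mu(G)\,\nu\Big(\bigcap_{y\in G}Z^y\Big).
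\]
Given events $Z$ and $Z'$, represent $\nu$ on the finite algebra generated by their sections by a random nonempty union of atoms $\bS$. For every event $N$ with sections in this algebra,
\[
\lambda(N)=\mathbb E\,\mu(g(N)),\quad\text{where } g(N)=\{y:\bS\subseteq N^y\}.
\]
The map $g$ is monotone and preserves intersections, and $g(Z\cup Z')\supseteq g(Z)\cup g(Z')$. So $\lambda$ is monotone and convex.

For a rectangle $E\times F$, the value of $g$ is $F$ if $\bS\subseteq E$ and $\emptyset$ otherwise. For its complement, the value is $Y\setminus F$ if $\bS$ meets $E$ and $Y$ otherwise. Thus $\lambda(E\times F)=\nu(E)\mu(F)$ and $\bar\lambda(E\times F)=\bar\nu(E)\bar\mu(F)$.
\end{proof}

\subsection{Proofs for games}

\begin{proof}[Proof of Lemma~\ref{rect}]
Independence and belief are invariant under conjugation, so consider a belief function $\nu$ generated by $\bS$. Let $\bS_j$ be the projection of $\bS$ on $A_j$. Then $\nu(\prod_jE_j)=\Pr(\bS_j\subseteq E_j\text{ for all }j)$. If $\nu$ is independent, M\"obius inversion in each coordinate shows that the $\bS_j$ are independent. Moreover, for every $a\in A_{-i}$,
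\[
\Pr(a\in\bS)=\bar\nu(\{a\})=\prod_j\bar\nu_j(\{a_j\})=\Pr\Big(a\in\prod_j\bS_j\Big).
\]
Since $\bS\subseteq\prod_j\bS_j$, the two sets agree almost surely. Conversely, a product of independent random nonempty sets satisfies both multiplication rules.

Such a conjecture believes $R_{-i}$ if and only if $\bS_j\subseteq R_j$ almost surely for all $j\ne i$. The Choquet integral of $u_i(a_i,\cdot)$ is the expected payoff of $\{a_i\}$ in the extended game. The last claim follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{extended}]
Theorem~\ref{main} gives $C_i^{ext}\subseteq C_i^\mu\subseteq C_i^{ind}$. With Lemma~\ref{rect}, this proves (i).

For (ii), fix $i$ and let $n=\max\{3,|A_{-i}|\}$. For an action $a_i$ and a nonempty $R\subseteq A_{-i}$, let $D(a_i,R)$ be the set of conjectures in $C_i^{ind}$ that believe $R$ and have $a_i$ as a Choquet best response. We choose $\mu_i$ so that $D(a_i,R)$ meets $C_i^\mu$ only if it meets $C_i^{ext}$. Then (ii) follows by induction on $k$.

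If $r_i=conc$, take $\mu_i$ from Theorem~\ref{test}(i). Then $C_i^\mu=C_i^{ext}$.

Let $r_i=conv$. Each $D(a_i,R)$ is compact. If it contains no belief function, the continuous function $\nu\mapsto\min_Sm_\nu(S)$ is negative on it, and hence below $-\varepsilon$ on it for some $\varepsilon>0$. There are finitely many pairs $(a_i,R)$, so one $\varepsilon$ serves for all such sets. Take $\mu_i$ from Theorem~\ref{test}(ii) with this $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{epistemic}]
Let $t_i\in V_i^1$. Then $\tau_i(t_i)$ has attitude $r_i$, being a marginal of a capacity with that attitude. By Theorem~\ref{main}, it is the belief (resp., plausibility) function of a random set $\bS\subseteq T_{-i}$. The conjecture of $t_i$ is generated by $s_{-i}(\bS)$, so it lies in $C_i^{ext}$. If $\tau_i(t_i)$ believes $V_{-i}^k$, then the conjecture believes $s_{-i}(V_{-i}^k)$. The inclusion follows from Lemma~\ref{rect} by induction.

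The sets $R_i^{ext,k}$ are nonempty and eventually constant. Let $T_i=R_i^{ext,\infty}$ and let $s_i$ be the identity. For each $a_i\in T_i$, choose a rationalizing conjecture in $C_i^{ext}$ that believes $T_{-i}$, and let $\tau_i(a_i)$ be its restriction to $T_{-i}$. By Theorem~\ref{main}, $V_i^1=T_i$ for all $i$. Hence $V_i^k=T_i$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
We use a standard fact. If $\lambda$ is convex or concave and $\lambda(H)=\bar\lambda(H)$, then $\lambda$ \emph{splits along} $H$, that is, $\lambda(Z)=\lambda(Z\cap H)+\lambda(Z\setminus H)$ for all $Z$. For convex $\lambda$, ``$\ge$'' is superadditivity, and ``$\le$'' follows by adding
\[
\lambda(Z)+\lambda(H)\le\lambda(Z\cap H)+\lambda(Z\cup H),\qquad
\lambda(Z\cup H)+\lambda(H^c)\le\lambda(Z\setminus H)+1.
\]
If a capacity splits along $H$, so does its conjugate. This gives the concave case.

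\emph{The game.} List the nonempty proper subsets of $X$ as $E_1,\dots,E_n$. Put $v_y=\nu(E_y)$ and $A_3=\{1,\dots,n\}$. For $0\le k\le n$ let
\[
P_k=\bigcup_{y\le k}E_y\times\{y\},\qquad Q_k=\bigcup_{y\le k}(X\setminus E_y)\times\{y\}.
\]
The sets $P_1\subset\dots\subset P_n=Q_n^c\subset\dots\subset Q_1^c$ form a chain $\mathcal K$. Action $a^*$ pays $f=\sum_{K\in\mathcal K}1_K$. The other actions of player 1 pay
\[
f\pm\big(1_K-\lambda^*(K)\big)\quad(K\in\mathcal K),\qquad
\sum_{K\in\mathcal K}\lambda^*(K)+1_Z-\lambda^*(Z)\quad(Z\subseteq X\times A_3).
\]
Under a conjecture $\lambda$, action $a^*$ is at least as good as the first group if and only if $\lambda=\lambda^*$ on $\mathcal K$. Given this, it is at least as good as the second group if and only if $\lambda\le\lambda^*$. In particular, $a^*$ is a best response to $\lambda^*$. This conjecture has the attitude of $\nu$. It is independent, since its conjugate is $Z\mapsto\frac1n\sum_y\bar\nu(Z^y)$.

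\emph{Uniqueness.} Let $a^*$ be a best response to an independent $\lambda$ with the attitude of $\nu$. Call its marginals $\kappa$ on $X$ and $\pi$ on $A_3$. Then $\kappa(E_y)\le v_y$ and $\pi(F)\le|F|/n$. We show that for every $y$,
\begin{equation}\label{pin}
\kappa(E_y)=v_y\quad\text{and}\quad\pi(\{y\})=\bar\pi(\{y\})=1/n.
\end{equation}
It follows that $\kappa=\nu$ and that $\lambda$ splits along every $X\times\{y\}$. Hence $\lambda=\lambda^*$.

If $\lambda$ is concave, subadditivity gives
\[
\frac1n\sum_yv_y=\lambda(P_n)\le\sum_y\kappa(E_y)\pi(\{y\}).
\]
Since $v_y>0$, the upper bounds force $\kappa(E_y)=v_y$ and $\pi(\{y\})=1/n$. Also $\bar\pi(\{y\})\ge1/n$ by the bound on $\pi(A_3\setminus\{y\})$, and $\bar\pi\le\pi$ by concavity. This proves (\ref{pin}).

If $\lambda$ is convex, suppose (\ref{pin}) holds for all $y<k$. Then $\lambda$ and $\bar\lambda$ split along each $X\times\{y\}$ with $y<k$. Therefore
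\[
\kappa(E_k)\pi(\{k\})=\lambda(P_k)-\lambda(P_{k-1})=v_k/n.
\]
Since $v_k>0$, this forces $\kappa(E_k)=v_k$ and $\pi(\{k\})=1/n$. Similarly,
\[
(1-v_k)\bar\pi(\{k\})=\bar\lambda(Q_k)-\bar\lambda(Q_{k-1})=(1-v_k)/n.
\]
Since $v_k<1$, we get $\bar\pi(\{k\})=1/n$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{strict}]
Apply Theorem~\ref{ident} to Example~\ref{kmon}. The conjecture $\lambda^*$ is $k$-monotone, because taking sections commutes with unions and complements. It is not $(k+1)$-monotone, because its marginal is not. Players 2 and 3 are indifferent, so all their actions survive every round, and so does $a^*$. Every $(k+1)$-monotone conjecture is convex, so by uniqueness no independent one has $a^*$ as a best response. In particular, $a^*\notin R_1^{ext,1}$. For ambiguity love, use the conjugate of Example~\ref{kmon}.
\end{proof}

\end{document}
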